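# Fine-grid limits of total variation-like reconstructions in ray tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** The behavior of total variation, Huber total variation and total generalized variation reconstructions is determined when a finite set of rays in the plane is kept fixed and the pixel grid is refined. The limit is not the least squares problem that one appears to be discretizing. It contains additional corrections to the data, made at sources, stations and ray crossings, and its misfit grows only linearly. For slightly blurred rays the cost of these corrections is shown to be a sum of polygon perimeters. For thin rays it depends on the position of the crossings inside their pixels. An example with three rays is given in which the reconstruction tends to 1 on even grids and to 0 on odd grids. Convergence is proven to fail on a set of ray geometries and data of positive measure.

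## 1 Introduction

This paper has two goals. The first is to identify the possible limits of edge-preserving tomographic reconstructions when the grid is refined while the rays stay the same. The second is to decide whether these reconstructions converge at all.

In seismic tomography the rays are dictated by earthquakes and stations, whereas the grid is chosen by the user. Loris and Verhoeven (2012) compare several penalties on a problem with 8490 rays and 98304 pixels. These include the total variation (TV) of Rudin et al. (1992), its Huber variant (HTV), the total generalized variation (TGV) of Bredies et al. (2010) and a Hessian penalty (HP). With a ray matrix $K_h$ and a penalty $R_h$ on pixels of size $h$, they solve
$$\min_u\ \tfrac12\|K_hu-y\|^2+\lambda R_h(u)\tag{1}$$
or
$$\min_{\|K_hu-y\|\le\epsilon}R_h(u).\tag{2}$$
One would like to regard the result as an approximation of a model that does not depend on the grid.

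The obstacle is a scale invariance. In the plane, a bump of width $\eta$ and height $1/\eta$ has a total variation and ray integrals that are independent of $\eta$, although it tends to zero in $L^1$. Data can thus be fitted, at finite cost, by features that disappear in the limit. A bump placed where several rays meet serves all of them at once. Moreover, bumps of one pixel compete with larger ones however fine the grid is.

Convergence of TV tomography under grid refinement was proven by Niinimäki et al. (2016, Theorem 3.1). They use the non-isotropic TV, and a forward operator that is compact on $L^2$ or bounded on $L^1$ (beams of fixed width). Line integrals have neither property.

Linear terms carried by hypersurfaces are studied, without grids, by Schmidt (2023) for sets and by Ficola and Schmidt (2024) for $BV$ functions. They prove semicontinuity under isoperimetric conditions. The critical density 2 and the use of upper and lower traces below are found in their work. Ambrosio et al. (2023) use a similar concentration effect for point data and a Hessian penalty.

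Here the limit of (1) and (2) is computed for all $y$, $\lambda$ and $\epsilon$, with the usual isotropic finite differences. As far as we know, this limit, the explicit law at ray junctions and the failure of convergence are new.

Section 2 describes the limit problem and a synthetic example. Section 3 contains explicit formulas for the cost of concentration at a junction. The limit is derived in Section 4, and non-convergence is proven in Section 5. Standard properties of $BV$ (compactness, the embedding in $L^2$, traces, slicing and the coarea formula) are taken from Ambrosio et al. (2000). The letter $c$ denotes constants independent of $h$.

## 2 Grid refinement for edge-preserving regularization methods

### 2.1 Penalties and rays

Let $\Omega=(0,1)^2$ and $h=1/N$. Let $X_h$ be the space of functions that are constant on each of the $N\times N$ pixels. We write $\nabla_hu=(\Delta_xu,\Delta_yu)/h$, with forward differences that are set to zero in the last column and row respectively. Then
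$$\mathrm{TV}_h(u)=\|\nabla_hu\|_1=h\sum_{\rm pixels}\sqrt{(\Delta_xu)^2+(\Delta_yu)^2},$$
where $\|\cdot\|_q$ is the $L^q$ norm of the pointwise Euclidean norm. The same sum for a finitely supported function on the infinite grid of unit pixels is called $\mathrm{TV}_1$.

Three of the penalties, and their continuous counterparts on $BV(\Omega)$, have the common form
$$R_h(u)=\min_{v\in X_h^2}\|\nabla_hu-v\|_1+S_h(v),\qquad R(u)=\inf_{v\in L^2}|Du-v|(\Omega)+S(v).\tag{3}$$

- For TV only $v=0$ is allowed, at no cost.
- For HTV, $S_h(v)=S(v)=\|v\|_2^2/2\alpha$.
- For (non-symmetric) TGV, $S_h(v)=\alpha\|\nabla_hv\|_1$ and $S(v)=\alpha|Dv|(\Omega)$.

The Hessian penalty is $\|\nabla_h\nabla_hu\|_1$. These are the penalties of Loris and Verhoeven (2012), with powers of $h$ absorbed in $\lambda$ and $\alpha>0$.

The rays $\gamma_1,\dots,\gamma_m$ are closed segments in $\Omega$, with union $\Sigma$. We assume that none is parallel to a coordinate axis and that any two share at most one point. We put $(Ku)_j=\int_{\gamma_j}u$. On $X_h$ this is the matrix of lengths of the rays in the pixels, and $K1$ is the vector of ray lengths.

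A function $u\in BV(\Omega)$ has two one-sided traces on each ray. Let $u^-\le u^+$ be their pointwise minimum and maximum, and set
$$I(u)=\prod_{j=1}^m\Big[\int_{\gamma_j}u^-,\int_{\gamma_j}u^+\Big].$$
This box is the single point $Ku$ unless an edge of $u$ runs along a ray.

### 2.2 The limit problem

A *node* is an endpoint of a ray or a common point of two rays. Let $e_1,\dots,e_k$ be the unit directions, in counterclockwise order, in which rays leave a node $a$. A ray passing through $a$ contributes two directions. Let $j(i)$ be the ray to which $e_i$ belongs, and let $\beta_i$ be the angle from $e_i$ to $e_{i+1}$. Indices are cyclic, and $\beta_1=2\pi$ if $k=1$.

For $r\in[0,\infty)^k$ define
$$L_a(r)=\sum_{i=1}^k\sqrt{r_i^2+r_{i+1}^2-2r_ir_{i+1}\cos\min(\beta_i,\pi)}.$$
This is the perimeter of the polygon with vertices $r_ie_i$, where a side spanning an angle larger than $\pi$ is routed through the origin. We set
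$$C_a^\infty=\Big\{p\in\mathbb R^m:\ \Big|\sum_ip_{j(i)}r_i\Big|\le L_a(r)\ \text{ for all }r\ge0\Big\}.\tag{4}$$

The corresponding set on the grid depends on the position $\xi$ of the node inside a unit pixel. With
$$(K_{a,\xi}U)_j=\sum_{i:\,j(i)=j}\int_0^\infty U(\xi+te_i)\,dt,$$
it is
$$C_a(\xi)=\{p\in\mathbb R^m:\ \langle p,K_{a,\xi}U\rangle\le \mathrm{TV}_1(U)\ \text{ for all finitely supported pixel functions }U\}.\tag{5}$$
It depends only on $\xi$ modulo $\mathbb Z^2$.

We let $N\to\infty$ in one of two settings.

**(T) Thin rays.** Here $K_h=K$, and $N$ runs through a sequence along which $Na\to\xi_a$ modulo $\mathbb Z^2$ for every node $a$. Every sequence has such a subsequence. We put $C=\bigcap_aC_a(\xi_a)$.

**(B) Blurred rays.** Here $K_hu=K(\varphi_\delta*u)$, where $\varphi_\delta$ is a standard mollifier whose width satisfies $\delta\to0$ and $h/\delta\to0$. We put $C=\bigcap_aC_a^\infty$.

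Write $\sigma_C(s)=\max_{p\in C}\langle p,s\rangle$. By Lemma 2 below this is a norm. The limiting cost of producing the data $z$ with models that tend to $u$ turns out to be
$$\begin{aligned}\Phi(u,z)&=R(u)+\min_{b\in I(u)}\sigma_C(z-b)\\&=R(u)+\max_{p\in C}\big(\langle p,z\rangle-\sigma_{I(u)}(p)\big),\end{aligned}\tag{6}$$
with $\Phi=\infty$ for $u\notin BV$. The two expressions agree by the minimax theorem.

It is proven in Section 4 (Theorem 1) that problem (2) tends to the minimization of $\Phi(u,z)$ subject to $\|z-y\|\le\epsilon$. Problem (1) tends to
$$\min_u\ \lambda R(u)+\min_{b\in I(u)}\Psi(y-b),\qquad \Psi(d)=\min_s\ \tfrac12\|d-s\|^2+\lambda\sigma_C(s).\tag{7}$$

The vector $s$ is a correction to the data, and its cost is the same for TV, HTV and TGV. In setting (B), duality in (4) gives this cost a geometric meaning. Place one positive and one negative polygon at each node, so that the signed radii along each ray $\gamma_j$ add up to $s_j$. Then $\sigma_C(s)$ is the least possible total perimeter. Seismologists introduce azimuth-dependent station corrections deliberately (Dziewonski and Anderson, 1983). Problem (1) introduces them implicitly, and penalizes the perimeter of their polar diagram.

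By Moreau's decomposition, $\nabla\Psi$ is the projection onto $\lambda C$, and every limit of the residuals $y-K_hu_h$ in (1) lies in $\lambda C$. Together with Lemma 2 this has the following consequences in both settings, whatever the data.

- Each limiting residual is at most $2\lambda$ in absolute value.
- If all rays meeting a station end there, the sum of their limiting residuals is at most $2\pi\lambda$ in absolute value, however many there are. Indeed $L_a(1,\dots,1)\le2\pi$.
- If the rays are disjoint, then $C=[-2,2]^m$, and $\Psi$ is exactly the robust misfit of Huber (1964) with threshold $2\lambda$.

The Hessian penalty creates no such corrections. In three dimensions, on the other hand, they become free for TV. Both facts are recorded in Proposition 1.

### 2.3 A synthetic example without a limit

Let $\gamma_1,\gamma_2$ have length $\ell$ and midpoint $(\frac12,\frac12)$, and lie along the two diagonals of $\Omega$. Let $\gamma_3$ be parallel to $\gamma_1$, with midpoint $(\frac14,\frac12)$ and length $\tau\ell$, where $\tau=11/9$. We take $\ell$ small, thin rays, the TV penalty and the data
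$$y=(\ell,\ell,0).$$
The two crossing rays suggest the model $u=1$, and the third suggests $u=0$.

Suppose that the data are to be fitted exactly. The model $u=1$ needs a correction on $\gamma_3$, which costs $2\tau\ell\approx2.44\,\ell$. The model $u=0$ needs a correction on $\gamma_1$ and $\gamma_2$, whose cost depends on the parity of $N$:

| $N$ | position of the crossing | cost of $u=0$ | cost of $u=1$ |
|---|---|---|---|
| odd | center of a pixel | $(1+\sqrt2)\ell\approx2.41\,\ell$ | $2\tau\ell$ |
| even | corner of a pixel | at least $2.5\,\ell$ | $2\tau\ell$ |

Theorem 2 in Section 5 shows that the reconstructions do tend to 0 for odd $N$ and to 1 for even $N$. It also shows that non-convergence does not require exactly diagonal rays or special data.

## 3 Explicit formulas for the sets used in Section 2

Two elementary inequalities are used repeatedly. Let $\nu$ be a unit vector and $u\in X_h$. The measure $|D_\nu u|$ gives the east and north edges of a pixel $Q$ the total mass
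$$h\big(|\nu_1||\Delta_xu|+|\nu_2||\Delta_yu|\big)\le\int_Q|\nabla_hu|.\tag{8}$$
Similarly $|Du|(\Omega)\le\sqrt2\,\mathrm{TV}_h(u)$, so the Poincaré and trace inequalities hold uniformly in $h$.

Next, if $U\in BV(\mathbb R^2)$ has compact support and $\Lambda$ is a line with normal $\nu$, slicing in the direction $\nu$ gives
$$2\int_\Lambda|U|^+\le|D_\nu U|(\mathbb R^2).\tag{9}$$

### 3.1 General nodes

The first proof is a form of starshaped rearrangement (see Kawohl, 1985). We write $e_\theta=(\cos\theta,\sin\theta)$ and $e_\theta^\perp=(-\sin\theta,\cos\theta)$.

**Lemma 1.** *A vector $p$ belongs to $C_a^\infty$ if and only if $\langle p,K_{a,0}U\rangle\le\|\nabla U\|_1$ for all compactly supported Lipschitz functions $U$. It suffices to test smooth $U$.*

*Proof.* Let $U\ge0$ and $\rho(\theta)=\int_0^\infty U(te_\theta)\,dt$. For almost every $\theta$,
$$\int_0^\infty t\,\nabla U(te_\theta)\,dt=-\rho(\theta)e_\theta+\rho'(\theta)e_\theta^\perp .$$
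Therefore
$$\|\nabla U\|_1\ge\int_0^{2\pi}\sqrt{\rho^2+\rho'^2}\,d\theta,\tag{10}$$
and the right hand side is the length of the curve $\rho(\theta)e_\theta$.

Let $r_i$ be the value of $\rho$ in the direction $e_i$. The arc from $r_ie_i$ to $r_{i+1}e_{i+1}$ is at least as long as its chord. If $\beta_i>\pi$, it passes through a point $-r'e_i$ with $r'\ge0$. Its length is then at least $r_i+r'+|r'-r_{i+1}|\ge r_i+r_{i+1}$. Hence $\|\nabla U\|_1\ge L_a(r)$. Applying this to the positive and negative parts of a general $U$ proves one implication.

Conversely, let all $r_i>0$. Choose a positive Lipschitz function $\rho$ with these values, whose curve has length arbitrarily close to $L_a(r)$. To do so, follow the chord when $\beta_i<\pi$ and pass close to the origin otherwise. The function
$$U(te_\theta)=2\max(0,1-t/\rho(\theta))$$
has radial integrals $\rho$. Its gradient has a constant direction on each half-line, so equality holds in (10). Testing with $\pm U$ gives the inequality in (4), which extends to $r\ge0$ by continuity.

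The last assertion follows by mollification. ∎

**Lemma 2.** *For every node $a$ and all $\xi,\xi'$:*

*(a) $\|K_{a,\xi}U-K_{a,\xi'}U\|\le c|\xi-\xi'|\,\mathrm{TV}_1(U)$ for finitely supported pixel functions $U$.*

*(b) $2^{-1/2}C_a^\infty\subset C_a(\xi)\subset C_a^\infty$.*

*(c) Both $C_a(\xi)$ and $C_a^\infty$ contain $\{p:\sum_{\gamma_j\ni a}|p_j|\le2\}$ and are contained in $\{p:\max_{\gamma_j\ni a}|p_j|\le2\}$.*

*Proof.* (a) We may assume $|\xi-\xi'|\le1$. As $e_i$ is not parallel to an axis, the length of the half-line $\xi+\mathbb R_+e_i$ in a pixel is Lipschitz in $\xi$, uniformly over the pixels. The two half-lines meet a bounded number of pixels in each column. In each column, $\max|U|\le\sum|\Delta_yU|$. Summing over the columns gives (a).

(b) Mollifying a pixel function $U$ gives smooth functions whose gradient has $L^1$ norm at most $\sqrt2\,\mathrm{TV}_1(U)$. Their integrals over the half-lines converge to those of $U$. Lemma 1, translated to $\xi$, gives the first inclusion.

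For the second, let $U$ be smooth and sample $hU(h\,\cdot)$ on the unit grid. As $h\to0$, the two sides of (5) tend to $\langle p,K_{a,0}U\rangle$ and $\|\nabla U\|_1$. Now use Lemma 1.

(c) The first claim follows from (8), (9) and (b). For the second, take a single nonzero radius in (4), so that $L_a(r)=2r_i$. ∎

### 3.2 Two rays crossing along the diagonals

In this subsection $a$ is the crossing of two rays, and only the two relevant components of $p$ are written. Let $\beta\le\pi/2$ be the angle between the rays. Each side of the polygon has length at least $(r_i+r_{i+1})\sin(\beta/2)$. Hence
$$2\sin(\beta/2)\,(1,1)\in C_a^\infty .\tag{11}$$
For perpendicular rays the constant is $\sqrt2$, and a square is extremal. On the grid an isolated pixel has $\mathrm{TV}_1=2+\sqrt2$ instead of 4, a known defect of this discretization (see Condat, 2017). We now measure its effect. Put $t_0=(1+\sqrt2)/2$.

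A *flow* assigns to each pixel $Q$ the pair $f_Q$ of fluxes from $Q$ to its east and north neighbors. If $\mathrm{out}(Q)$ is the net flux leaving $Q$ through its four edges, summation by parts gives
$$\sum_QU_Q\,\mathrm{out}(Q)=-\sum_Q\big\langle f_Q,(\Delta_xU,\Delta_yU)_Q\big\rangle .\tag{12}$$
The pixel $[k,k+1)\times[l,l+1)$ is denoted by $(k,l)$.

**Lemma 3.** *Let the rays have directions $(1,\pm1)/\sqrt2$.*

*(a) $(t_0,t_0)\in C_a(\frac12,\frac12)$, and $p_1+p_2\le2t_0$ on this set.*

*(b) $(\frac54,\frac54)\in C_a(0,0)$.*

*Proof.* Testing with the indicator function of the pixel $(0,0)$ gives $\sqrt2(p_1+p_2)\le2+\sqrt2$. This is the upper bound in (a).

In both cases a diagonal has length $\sqrt2$ in each pixel that it crosses. By (12), the vector $(t,t)$ is admissible if there is a flow such that $|f_Q|^2\le2$ and $\mathrm{out}(Q)$ is $2t$ times the number of diagonals crossing $Q$.

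Let each diagonal pixel send a flux $t$ along its row and a flux $t$ along its column, away from the node and out to infinity. In case (a) the central pixel sends $t$ in all four directions. This flow has the required outflow. It has $f_Q=(t,t)$ at the pixels $(k,k)$ with $k\ge0$. At every other pixel at most one component is nonzero, and $|f_Q|\le t$.

Now add a flux $t-1$ along the infinite staircase
$$\cdots\to(1,2)\to(1,1)\to(0,1)\to(0,0)\to(-1,0).$$
In case (a), continue it from $(-1,0)$ westward to infinity. In case (b), continue half of it westward and half of it northward. Add also the mirror image of this flow under $(k,l)\mapsto(l,k)$. No outflow changes.

Up to the mirror symmetry, the modified values are as follows.

- In both cases $f_{(k,k)}=(1,1)$ and $f_{(k,k+1)}=(1-t,t)$ for $k\ge0$.
- In case (a), with $t=t_0$, one has $f_{(k,0)}=(1-2t_0,0)=(-\sqrt2,0)$ for $k\le-1$.
- In case (b), with $t=\frac54$, one has $f_{(-1,0)}=(-\frac14,\frac{11}8)$, of squared length $\frac{125}{64}$. Moreover $f_{(-1,l)}=(0,\frac{11}8)$ for $l\ge1$, and $f_{(k,0)}=(-\frac{11}8,0)$ for $k\le-2$.

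All these vectors have squared length at most 2. ∎

The next lemma shows that part (b) survives a small rotation of the rays. This is not immediate, because a rotation changes the pattern of crossed pixels completely far from the node.

**Lemma 4.** *Let $0<t<5/4$. Then $(t,t)\in C_a(0,0)$ whenever the two directions are sufficiently close to the diagonals.*

*Proof.* Write $J(U)$ for the sum of the integrals of $U$ over the two lines. We first show that
$$\tfrac54J(V)\le(1+c/M)\,\mathrm{TV}_1(V)\tag{13}$$
if $V$ vanishes within a large distance $M$ of the origin. The constant $c$ is uniform for directions near the diagonals.

Since $2\arcsin\frac58<\frac\pi2$, we can choose in each of the four sectors a smooth function $\phi(\theta)$ that decreases from $\arcsin\frac58$ to $-\arcsin\frac58$, with $|\phi'|\le1$. We take it constant near the bounding half-lines, and with $\phi'\ne0$ where $\phi=0$. One profile, extended by constants, serves for all nearby directions. Put
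$$g=\sin\phi,\qquad w=g\,e_\theta^\perp-g'e_\theta .$$
Then $c^{-1}\le|w|\le1$, and $w$ is divergence free in each sector. On the two sides of each half-line, $w=\pm\frac58e_\theta^\perp$. Thus $\operatorname{div}w$ is $\frac54$ times the length measure on the two lines. Moreover, the line spanned by $w$ is a Lipschitz function of $\theta$ on the whole circle.

Let $f$ be the flux of $w$ through the pixel edges. On a pixel at distance at least $M/2$, the line spanned by $w$ stays within $c/M$ of the line spanned by some unit vector $\nu$. The components of $f_Q$ are therefore bounded by $|\nu_1|+c/M$ and $|\nu_2|+c/M$. Now (12) gives (13).

For a general $U$, let $\chi$ be the sampled function
$$\min\big(1,\max(0,2-\log|x|/\log M)\big).$$
It satisfies $\|\nabla_1\chi\|_2^2\le c/\log M$. The discrete product rule and the inequality $\|U\|_2\le c\,\mathrm{TV}_1(U)$ yield
$$\mathrm{TV}_1(\chi U)+\mathrm{TV}_1((1-\chi)U)\le\big(1+c/\sqrt{\log M}\big)\mathrm{TV}_1(U).$$
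Inequality (13) applies to $(1-\chi)U$.

For fixed $M$, the functions $\chi U$ lie in a finite dimensional space, on which $\mathrm{TV}_1$ is a norm and $J$ depends continuously on the directions. By Lemma 3(b), inequality (13) also holds on that space if the directions are close enough to the diagonals. Choosing $M$ large first, and adding the two inequalities, proves the lemma. ∎

## 4 Proof of convergence to the limit problem (6)

We work in setting (T) or (B). The first lemma bounds from below the variation that concentrates on the rays. Away from the nodes it uses the same cancellation as Schmidt (2023).

**Lemma 5.** *Let $u_h\in X_h$ with $\mathrm{TV}_h(u_h)$ bounded. Suppose that $u_h\to u$ in $L^1$, that $K_hu_h\to z$, and that $|\nabla_hu_h|$ converges weakly-$*$ to a measure $\mu$ on $\Omega$. Then for all $p\in C$,*
$$\langle p,z\rangle-\sigma_{I(u)}(p)\le\mu(\Sigma)-|Du|(\Sigma).\tag{14}$$

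*Proof.* Put $\tilde u_h=u_h$ in setting (T) and $\tilde u_h=\varphi_\delta*u_h$ in setting (B). For every compact set $T\subset\Omega$ and unit vector $\nu$,
$$\limsup|D_\nu\tilde u_h|(T)\le\mu(T).\tag{15}$$
In setting (T) this follows from (8). In setting (B), note that $\nabla_hu_h$ arises from $Du_h$ by spreading the mass of each edge over an adjacent pixel. Hence
$$\|\varphi_\delta*(Du_h-\nabla_hu_h)\|_1\le ch/\delta\to0,$$
and (15) even holds with $D$ in place of $D_\nu$.

For small $\varrho$, take smooth cutoffs $0\le\chi_a\le1$ that equal 1 on the disc $B_\varrho(a)$, are supported in $B_{2\varrho}(a)$, and satisfy $|\nabla\chi_a|\le c/\varrho$. Put $\chi=\sum_a\chi_a$.

*Away from the nodes.* For real $s,A,B$ and $|q|\le2$ one has
$$qs\le\max(qA,qB)+|s-A|+|s-B|-|A-B|,$$
because the last three terms add up to twice the distance from $s$ to the interval between $A$ and $B$.

Let $\nu$ be normal to $\gamma_j$, and let $x\in\gamma_j^\varrho=\gamma_j\setminus\bigcup_aB_\varrho(a)$. We use the inequality with
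$$q=(1-\chi(x))p_j,\qquad s=\tilde u_h(x),\qquad A,B=\tilde u_h(x\pm t\nu),$$
which is allowed by Lemma 2(c). The integral of $|s-A|+|s-B|$ over $\gamma_j^\varrho$ is at most the mass of $|D_\nu\tilde u_h|$ on the compact set $\gamma_j^\varrho+[-t,t]\nu$.

Along a subsequence, $\tilde u_h(\cdot\pm t\nu)\to u(\cdot\pm t\nu)$ in $L^1(\gamma_j)$ for almost every small $t$. These slices tend to the one-sided traces of $u$ as $t\to0$ outside a null set. Letting $h\to0$ and then $t\to0$, we obtain from (15)
$$\limsup\ p_j\!\int_{\gamma_j}(1-\chi)\tilde u_h\le\int_{\gamma_j}(1-\chi)\max(p_ju^-,p_ju^+)+\mu(\gamma_j^\varrho)-|Du|(\gamma_j^\varrho).\tag{16}$$

*At a node.* In setting (B), Lemma 1 gives
$$\langle p,K(\chi_a\tilde u_h)\rangle\le\|\nabla(\chi_a\tilde u_h)\|_1 .$$

In setting (T), replace $\chi_a$ by its samples $\chi_{a,h}\in X_h$. By the trace inequality this changes $K(\chi_au_h)$ by $O(h/\varrho)$. The rescaled function $U(x)=h\,(\chi_{a,h}u_h)(hx)$ satisfies
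$$\mathrm{TV}_1(U)=\mathrm{TV}_h(\chi_{a,h}u_h),\qquad K_{a,Na}U=K(\chi_{a,h}u_h).$$
Definition (5) and Lemma 2(a) therefore give
$$\langle p,K(\chi_{a,h}u_h)\rangle\le(1+o(1))\,\mathrm{TV}_h(\chi_{a,h}u_h).$$

In both settings the product rule now yields
$$\limsup\ \langle p,K(\chi_a\tilde u_h)\rangle\le\mu(B_{3\varrho}(a))+\frac c\varrho\int_{B_{3\varrho}(a)}|u|.\tag{17}$$
The last term is at most $c\|u\|_{L^2(B_{3\varrho}(a))}$, which tends to zero with $\varrho$.

Add (16) over the rays and (17) over the nodes, and let $\varrho\to0$. The sets $\gamma_j^\varrho$ are disjoint and exhaust $\Sigma$ minus the nodes, and $|Du|$ has no atoms. This gives (14). ∎

The second lemma shows that every point of $I(u)$ can be reached at no extra cost.

**Lemma 6.** *Let $u\in BV(\Omega)$, $v\in L^2(\Omega;\mathbb R^2)$ and $b\in I(u)$. There are $u_k\in C^\infty(\overline\Omega)$ with*
$$u_k\to u\ \text{in }L^1,\qquad Ku_k\to b,\qquad\limsup\|\nabla u_k-v\|_1\le|Du-v|(\Omega).$$
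*If $u$ has compact support in $\Omega$, so do the $u_k$.*

*Proof.* Choose a function $\omega$ on $\Sigma$ with $u^-\le\omega\le u^+$ and $\int_{\gamma_j}\omega=b_j$. Truncations of $u$ converge in the $BV$ norm, and those of $\omega$ converge in $L^1(\Sigma)$. We may therefore assume $|u|,|\omega|\le M$.

Given $\eta>0$, choose finitely many disjoint closed segments $\Sigma_l\subset\Sigma$ without nodes, and constants $|\omega_l|\le M$, such that
$$\sum_l\int_{\Sigma_l}|\omega-\omega_l|+\operatorname{length}\Big(\Sigma\setminus\bigcup_l\Sigma_l\Big)<\eta .$$
Let $u^t$ equal $\omega_l$ on the rectangle of half-width $t$ around $\Sigma_l$, and $u$ elsewhere. As $t\to0$ we have $u^t\to u$ in $L^1$, and the short sides of the rectangles contribute $O(t)$ to the variation. Hence
$$\begin{aligned}\lim_{t\to0}|Du^t-v|(\Omega)&=|Du-v|(\Omega)+\sum_l\int_{\Sigma_l}\big(|u^+-\omega_l|+|u^--\omega_l|-|u^+-u^-|\big)\\&\le|Du-v|(\Omega)+2\eta .\end{aligned}$$

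Extend $u^t$ by even reflection, which puts no variation on $\partial\Omega$, and mollify. In the limit of a vanishing mollifier, the $L^1$ distance between the gradient and $v$ is at most $|Du^t-v|(\Omega)$. The mollified functions are bounded by $M$ and tend to $\omega_l$ at interior points of $\Sigma_l$. Their ray integrals are thus eventually within $(2M+1)\eta$ of the $b_j$. A diagonal choice completes the proof. ∎

**Theorem 1.** *Let $R_h$ be the TV, HTV or TGV penalty, in setting (T) or (B).*

*(i) If $u_h\to u$ in $L^1$ and $K_hu_h\to z$, then $\liminf R_h(u_h)\ge\Phi(u,z)$.*

*(ii) For every $u\in BV(\Omega)$ and $z\in\mathbb R^m$ there are $u_h\in X_h$ with $u_h\to u$ in $L^1$, $K_hu_h=z$ for small $h$, and $R_h(u_h)\to\Phi(u,z)$.*

*(iii) Let $u_h$ solve (1) with $\lambda>0$, or (2) with $\epsilon\ge0$. For TGV assume that the midpoints of the rays are not collinear. Then $(u_h,K_hu_h)$ is precompact in $L^1\times\mathbb R^m$. Every limit point minimizes $\frac12\|z-y\|^2+\lambda\Phi(u,z)$, respectively $\Phi(u,z)$ subject to $\|z-y\|\le\epsilon$. The minimal values converge.*

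*Proof.* (i) We may assume that $R_h(u_h)$ has a finite limit. Let $v_h$ be optimal in (3). We claim that $v_h$ is bounded in $L^2$. This is clear for TV and HTV.

For TGV, let $\bar v_h$ be the mean of $v_h$. The Poincaré inequality bounds $v_h-\bar v_h$ in $L^2$, so $\nabla_hu_h-\bar v_h$ is bounded in $L^1$. Test it against a fixed function in $C_c^\infty(\Omega)$ of integral 1 and sum by parts. As $u_h$ is bounded in $L^1$, this bounds $\bar v_h$ and proves the claim.

It follows that $\mathrm{TV}_h(u_h)$ is bounded and $u\in BV$. Along a subsequence, $v_h\rightharpoonup v$ in $L^2$, and the densities $|\nabla_hu_h|$ and $|\nabla_hu_h-v_h|$ converge weakly-$*$ to measures $\mu$ and $\mu'$. Since $\nabla_hu_h\to Du$ and $\nabla_hv_h\to Dv$ as distributions,
$$\mu'\ge|Du-v|,\qquad\liminf S_h(v_h)\ge S(v).$$
The difference $\mu-\mu'$ is an $L^2$ function, so $\mu'(\Sigma)=\mu(\Sigma)$. Consequently
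$$\lim R_h(u_h)\ge|Du-v|(\Omega\setminus\Sigma)+\mu(\Sigma)+S(v)\ge R(u)+\mu(\Sigma)-|Du|(\Sigma).$$
Lemma 5 and (6) give (i).

(ii) Let $n(s)$ be the infimum of $\limsup\mathrm{TV}_h(w_h)$ over all $w_h\in X_h$ with $w_h\to0$ in $L^1$ and $K_hw_h\to s$. This function is subadditive and positively homogeneous. We show that $n\le\sigma_C$.

For $U\in C_c^\infty(\mathbb R^2)$, sample $\eta^{-1}U((x-a)/\eta)$ and let $\eta$ tend to zero sufficiently slowly with $h$. This gives
$$n(K_{a,0}U)\le\|\nabla U\|_1 .$$
These vectors span $\mathbb R^m$ as $a$ and $U$ vary, so $n$ is finite.

In setting (T), take also a finitely supported pixel function $U$, and $k_h\in\mathbb Z^2$ with $Na-k_h\to\xi_a$. The functions $w_h(x)=h^{-1}U(x/h-k_h)$ have $\|w_h\|_1=O(h)$ and show that
$$n(K_{a,\xi_a}U)\le\mathrm{TV}_1(U).$$

A finite sublinear function is the support function of the set $\{p:\langle p,\cdot\rangle\le n\}$. By Lemma 1 in setting (B), and by (5) in setting (T), this set is contained in $C$. Hence $n\le\sigma_C$.

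Now let $b\in I(u)$ be optimal in (6). For every $v$ with $S(v)<\infty$ there are $v_h\to v$ in $L^1$ with $\limsup S_h(v_h)\le S(v)$, obtained by sampling smooth approximations. Sampling the functions of Lemma 6, and taking a diagonal sequence, gives $u_h'\to u$ with
$$K_hu_h'\to b,\qquad\limsup R_h(u_h')\le R(u).$$
Take $w_h$ realizing $n(z-b)$, again by a diagonal choice. Since
$$R_h(u_h'+w_h)\le R_h(u_h')+\mathrm{TV}_h(w_h),$$
the sum has limiting cost at most $\Phi(u,z)$, and its data tend to $z$.

Finally, fix smooth functions whose images under $K$ form a basis of $\mathbb R^m$. Adding their samples, with coefficients that tend to zero, makes the data exactly $z$. Together with (i) this proves (ii).

(iii) Comparison with the sequence of (ii) for $(u,z)=(0,y)$ shows that $R_h(u_h)$ and $K_hu_h$ are bounded.

For TV and HTV, the function $u_h$ minus its mean is then bounded in $BV$. The trace inequality and $K1\ne0$ bound the mean.

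For TGV, let $q_h$ be the sampled affine function with slope $\bar v_h$ and the same mean as $u_h$. Then
$$\mathrm{TV}_h(u_h-q_h)\le c+ch|\bar v_h|,$$
where the second term comes from the last row and column. Hence $\|K_hq_h\|\le c+ch|\bar v_h|$. The assumption on the midpoints makes $K$ injective on affine functions, and $K_h$ applied to their samples converges to $K$. The coefficients of $q_h$ are therefore bounded.

In all cases $u_h$ is bounded in $BV$, and so precompact in $L^1$. By (i), the value of the limit problem at a limit point is at most the lower limit of the corresponding discrete minima. By (ii), their upper limit is at most its value at any competitor. This proves the remaining assertions. ∎

We end this section with the two cases in which the scaling is not critical. The second is the discrete form of the familiar fact that a line in space has zero capacity.

**Proposition 1.** *(a) If $u_h\to u$ in $L^1$ and the Hessian penalties of $u_h$ are bounded, then $u\in H^1(\Omega)$ and $K_hu_h\to Ku$.*

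*(b) Consider TV and thin rays in the unit cube, with the analogous definitions. For small $h$, every solution of (1) or (2) is within $ch\|y\|$ of a constant in $L^{3/2}$, where $c$ does not depend on $\lambda$ or $\epsilon$.*

*Proof.* (a) The argument for TGV in part (i), with $v_h=\nabla_hu_h$, bounds $\nabla_hu_h$ in $L^2$. So $u\in H^1$, $I(u)=\{Ku\}$ and $\mu(\Sigma)=0$. By (14), every limit point $z$ of the bounded sequence $K_hu_h$ satisfies $\sigma_C(z-Ku)\le0$.

(b) On each ray, take a block of $3\times3\times3$ voxels around a point that is not a node. Its indicator function has $\mathrm{TV}_h\le54h^2$ and ray integral at least $2h$. For small $h$ it meets no other ray. A combination $w_h$ of these functions has $Kw_h=y$ and $\mathrm{TV}_h(w_h)\le ch\|y\|$. Every minimizer has $\mathrm{TV}_h(u_h)\le\mathrm{TV}_h(w_h)$, and the Poincaré inequality applies. ∎

## 5 Proof of non-convergence for the example of Section 2.3

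We first exclude non-constant limits.

**Lemma 7.** *Let $\ell$ be sufficiently small, and consider the rays of Section 2.3 or any sufficiently close configuration. Suppose that $|p_1|,|p_2|\le\frac54$, $|p_3|\le2$ and $\langle p,K1\rangle=0$. Then*
$$\sigma_{I(u)}(p)<|Du|(\Omega)$$
*for every non-constant $u\in BV(\Omega)$.*

*Proof.* For almost every level $s$, the traces of $1_{\{u>s\}}$ are $1_{\{u^\pm>s\}}$. Since $\langle p,K1\rangle=0$, both sides of the inequality are integrals over $s$ of their values at $1_{\{u>s\}}$. It therefore suffices to treat $u=1_E$ with $0<|E|<1$. Replacing $E$ by its complement and $p$ by $-p$, we may assume $|E|\le\frac12$.

With $P$ the perimeter in $\Omega$, it is enough to show that
$$\frac54\int_{\gamma_1\cup\gamma_2}1_E^++2\int_{\gamma_3}1_E^+<P(E).\tag{18}$$
The left hand side is less than $6\ell$. We may thus assume $P(E)\le6\ell$, and then $|E|\le c\ell^2$ by the relative isoperimetric inequality.

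By slicing, $1_E$ vanishes on all horizontal and vertical lines except for a set of coordinates of measure $O(\ell)$. For small $\ell$ we can therefore enclose $\gamma_1\cup\gamma_2$ and $\gamma_3$ in two disjoint rectangles inside $\Omega$, on whose sides both traces of $1_E$ vanish. Let $E_1,E_2$ be the parts of $E$ in these rectangles and $E_3$ the rest. Their perimeters add up to $P(E)$.

Apply (11) and Lemma 1 to the absolute values of the approximations of $1_{E_1}$ given by Lemma 6, with $v=0$ and $b_j=\int_{\gamma_j}1_{E_1}^+$. This gives
$$2\sin(\beta/2)\int_{\gamma_1\cup\gamma_2}1_{E_1}^+\le P(E_1),$$
and $2\sin(\beta/2)>\frac54$ for $\beta$ near $\pi/2$. By (9),
$$2\int_{\gamma_3}1_{E_2}^+\le|D_\nu1_{E_2}|(\Omega)\le P(E_2).$$
The last inequality is strict unless $E_2$ is null, because equality forces the derivative of $1_{E_2}$ parallel to $\gamma_3$ to vanish. Finally, $P(E_3)>0$ unless $E_3$ is null. At least one of the three parts is not null, and (18) follows. ∎

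In the next theorem $\lambda=0$ stands for problem (2) with $\epsilon=0$.

**Theorem 2.** *Consider the example of Section 2.3, with TV, thin rays and $\ell$ sufficiently small.*

*(a) Let $0\le\lambda\le\ell/4$. Any minimizers $u_h$ converge in $L^1$ to the constant*
$$1-\frac{\tau\lambda}{\ell}\quad\text{along even }N,\qquad\qquad\frac{(1+\sqrt2)\lambda}{\tau^2\ell}\quad\text{along odd }N.$$
*The first constant is larger than $2/3$ and the second is smaller than $1/2$.*

*(b) Let $0<\lambda\le\ell/4$. The endpoints and data of the example have a neighborhood in $\mathbb R^{12}\times\mathbb R^3$ such that, at almost every point of it, no sequence of minimizers $(u_{1/N})_{N\ge1}$ converges in $L^1$.*

*Proof.* By Lemma 2(c), $C$ is the product of the set belonging to the crossing and the interval $[-2,2]$.

Let $p\in C$ satisfy the hypotheses of Lemma 7. Then (6) gives $\Phi(u,z)\ge\langle p,z\rangle$, with strict inequality for non-constant $u$. For $\lambda>0$, the function $\frac12\|z-y\|^2+\lambda\langle p,z\rangle$ has its only minimum at $z=y-\lambda p$. For $\lambda=0$ this value of $z$ is prescribed. Consider the following condition on a constant $\kappa$:
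$$\sigma_C(s)=\langle p,s\rangle,\qquad\text{where }s=y-\lambda p-\kappa K1 .\tag{19}$$
If some constant satisfies (19), the lower bound is attained. The minimizers of the limit problem are then exactly the constants that satisfy (19). We use this with $t_0<\tau<\frac54$.

(a) For even $N$ the crossing has position $\xi=(0,0)$. Take $p=(\tau,\tau,-2)$. Lemmas 2(c) and 3(b) show that $(p_1,p_2)$ is an interior point of $C_a(0,0)$. So (19) is equivalent to $s_1=s_2=0$ and $s_3\le0$. The equations give $\kappa=1-\tau\lambda/\ell$, and then
$$s_3=(2+\tau^2)\lambda-\tau\ell<0 .$$

For odd $N$ we have $\xi=(\frac12,\frac12)$. Take $p=(t_0,t_0,-2t_0/\tau)$. Here $|p_3|<2$ and $s_1=s_2$. By Lemma 3(a), condition (19) is equivalent to $s_3=0$ and $s_1\ge0$. The equation gives $\kappa=2t_0\lambda/(\tau^2\ell)$, and then
$$s_1=\ell-t_0(1+2/\tau^2)\lambda>0 .$$

In each case the limit problem has a unique minimizer, whatever the positions of the endpoints in their pixels. Theorem 1(iii) gives (a).

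(b) For almost every configuration, the coordinates $a_1,a_2$ of the crossing and the number 1 are rationally independent. By Kronecker's theorem, $Na$ is then dense modulo $\mathbb Z^2$. There are thus sequences of type (T) with $\xi_a=(0,0)$, and others with $\xi_a=(\frac12,\frac12)$.

Define $\kappa$ and $p$ by the linear equations
$$p_3=-2,\qquad\lambda p_j=y_j-\kappa(K1)_j\quad(j=1,2),\qquad\langle p,K1\rangle=0 .$$
Their solution depends continuously on the rays and the data. In a small neighborhood of the example, $p$ is therefore close to $(\tau,\tau,-2)$, and $s_3<0$ in (19).

Fix $t\in(\tau,\frac54)$. By Lemmas 2(c) and 4, the convex set $C_a(0,0)$ contains $[-1,1]^2$ and $(t,t)$. It hence contains a fixed neighborhood of $(\tau,\tau)$. As in (a), it follows that $u_h\to\kappa$ along the sequences with $\xi_a=(0,0)$.

Suppose that $\kappa$ also minimized (7) for $\xi_a=(\frac12,\frac12)$, and let $C'$ be the corresponding set. Differentiating (7) along the constants shows that the projection $p'$ of $(y-\kappa K1)/\lambda$ onto $C'$ satisfies $\langle p',K1\rangle=0$. Since $s_3<0$, we have $p_3'=-2$. So $p_1'+p_2'$ is arbitrarily close to $2\tau$ if the neighborhood is small enough.

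On the other hand, both rays have length close to $\sqrt2$ in the central pixel. Testing (5) with this pixel bounds $p_1'+p_2'$ by a number arbitrarily close to $2t_0<2\tau$. This is a contradiction. By Theorem 1(iii), the minimizers do not tend to $\kappa$ along the sequences with $\xi_a=(\frac12,\frac12)$. ∎

## 6 Conclusions

The fine-grid limits of the penalized problem (1) and the constrained problem (2) were determined for a fixed set of rays in the plane. With the TV, HTV and TGV penalties, part of the data is absorbed by features of vanishing size, and the least squares misfit is replaced by the robust misfit in (7). Of the four finite difference penalties compared by Loris and Verhoeven (2012), only the Hessian penalty is free of this effect.

For thin rays the limit can depend on where the crossings fall inside their pixels. This changes the cost of the corrections by a factor of at most $\sqrt2$, which is enough to change the reconstruction on the whole domain. In the example with exact fit, even the total variations of the reconstructions fail to converge. This contrasts with the result of Niinimäki et al. (2016) for beams of fixed width. Blurring the rays over a width $\delta$ with $h\ll\delta\ll1$ removes the dependence on the grid, but the corrections remain, with the polygon law (4) as their cost.

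The results concern straight rays on a flat square grid, and they are asymptotic. No rate is given, and we do not claim that the spherical grid of Loris and Verhoeven (2012) is fine enough, relative to its ray coverage, to be in this regime. The sets $C_a(\xi)$ were not found in closed form in general.

## References

L. Ambrosio, C. Brena and S. Conti. Functions with bounded Hessian–Schatten variation: density, variational and extremality properties. arXiv:2302.12554, 2023.

L. Ambrosio, N. Fusco and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford University Press, 2000.

K. Bredies, K. Kunisch and T. Pock. Total generalized variation. *SIAM J. Imaging Sci.* 3:492–526, 2010.

L. Condat. Discrete total variation: new definition and minimization. *SIAM J. Imaging Sci.* 10:1258–1290, 2017.

A. M. Dziewonski and D. L. Anderson. Travel times and station corrections for P waves at teleseismic distances. *J. Geophys. Res.* 88:3295–3314, 1983.

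E. Ficola and T. Schmidt. Lower semicontinuity and existence results for anisotropic TV functionals with signed measure data. arXiv:2404.07631, 2024.

P. J. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.* 35:73–101, 1964.

B. Kawohl. *Rearrangements and Convexity of Level Sets in PDE.* Lecture Notes in Mathematics 1150, Springer, 1985.

I. Loris and C. Verhoeven. Iterative algorithms for total variation-like reconstructions in seismic tomography. arXiv:1203.4451, 2012.

K. Niinimäki, M. Lassas, K. Hämäläinen, A. Kallonen, V. Kolehmainen, E. Niemi and S. Siltanen. Multi-resolution parameter choice method for total variation regularized tomography. *SIAM J. Imaging Sci.* 9:938–974, 2016. Theorem numbering as in arXiv:1407.2386.

L. I. Rudin, S. Osher and E. Fatemi. Nonlinear total variation based noise removal algorithms. *Physica D* 60:259–268, 1992.

T. Schmidt. Isoperimetric conditions, lower semicontinuity, and existence results for perimeter functionals with measure data. arXiv:2302.13396, 2023.
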